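# Stochastic Compositional Minimax Optimization without Concavity: The Inner Dimension Governs the Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic compositional minimax problem when the objective is neither convex in the minimization variable nor concave in the maximization variable. We assume only that the inner and outer functions are smooth and bounded, and that their stochastic oracles have bounded second moments. We show that the cost of finding an $\epsilon$-first-order stationary pair is controlled by the output dimension $p$ of the inner function, whatever the dimensions of the two players. Our method draws $O(p\epsilon^{-6}\log(p/\epsilon))$ samples and reuses them in $\exp(O(p\epsilon^{-4}\log(p/\epsilon)))$ oracle evaluations. Its analysis runs one player forward in time and the other backward.

For small $\epsilon$, we also prove that $\Omega(p\epsilon^{-2})$ samples are necessary when $p$ is large, and that $\exp(\Omega(p\epsilon^{-1/4}))$ evaluations are necessary for every $p\ge2$, even with exact oracles. The dependence on $p$ is therefore optimal up to a logarithm, in the sample bound and in the exponent of the evaluation bound. The powers of $\epsilon$ do not match.

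## 1 Introduction

[Gao *et al.*, 2021] introduced the stochastic compositional minimax problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)=f(g(x),y),\qquad g(x)=\mathbb E_\xi\, g(x;\xi)\in\mathbb R^p,\quad f(u,y)=\mathbb E_\zeta\, f(u,y;\zeta), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R^q$ are closed and convex. For $f$ strongly concave in $y$ with condition number $\kappa$, they proved a sample complexity of $O(\kappa^4/\epsilon^4)$.

Concavity is lost as soon as the adversary is a nonlinear model. For instance, if the weights in their distributionally robust problem are produced by a network $\chi$, the problem becomes

$$\min_x\max_y\ \sum_{i=1}^n\chi_i(y)\,f_i(g(x))-r(y). \tag{2}$$

Another instance of (1) is $h(x)+\langle\phi(x),\chi(y)\rangle-r(y)$, in which two nonconvex players interact through $p-1$ features.

Without concavity, general minimax problems need exponentially many queries in high dimension [Bernasconi *et al.*, 2026]. But in (1), the players affect each other only through $p$ numbers. We ask whether this bottleneck can take the place of concavity.

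One cannot simply solve a $p$-dimensional problem over the values of $g$. The stationary responses of each player jump as the other player moves, and an average of two responses is not stationary.

We use a different idea. A descent step lowers $F$ and an ascent step raises it, so descent ascent has no potential function. If the ascent steps are listed in reverse order, both kinds of step lower $F$. We therefore look for a pair of trajectories in which $x$ starts at time $0$ and $y$ starts at time $T$. Each trajectory is determined by the $p$-dimensional messages it receives. Hence a consistent pair is a fixed point in a space whose dimension involves neither $d$ nor $q$.

Our contributions, under the smoothness, moment and boundedness assumptions of Section 3, are as follows.

- Our main result is a method that finds an $\epsilon$-stationary pair from $O(p\epsilon^{-6}\log(p/\epsilon))$ reusable samples and $\exp(O(p\epsilon^{-4}\log(p/\epsilon)))$ evaluations. To our knowledge, this is the first guarantee for (1) that is independent of both $d$ and $q$ and needs no concavity or substitute condition on the landscape.
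- We complement it with lower bounds for randomized algorithms at small $\epsilon$. The number of samples must be linear in $p$, and the number of evaluations must be exponential in $p\epsilon^{-1/4}$ for every $p\ge2$.

## 2 Related Works

**Compositional minimax problem.** After [Gao *et al.*, 2021], [Liu *et al.*, 2023] obtained $O(\kappa^3/\epsilon^3)$ by variance reduction and also treated the Polyak–Łojasiewicz condition. [Deng *et al.*, 2024] covered objectives that are concave in $y$, convex in $x$, or admit a Minty solution. Each of these results restricts the shape of the objective.

**Nonconvex-nonconcave minimax problem.** Finding a stationary pair is PPAD-hard under coupled constraints [Dask[] et al.] and under product constraints [Bernasconi and Castiglioni, 2026]. [Bernasconi *et al.*, 2026] proved that $2^{d^{\Omega(1)}}$ queries are needed at accuracy $1/\mathrm{poly}(d)$. Known positive results assume a weak Minty condition [Diakonikolas *et al.*, 2021] or a small maximization domain [Ostrovskii *et al.*, 2021], or they change the solution concept [Mangoubi and Vishnoi, 2021]. Low rank yields approximation schemes for bimatrix games [Kannan and Theobald, 2010], but there each player solves a linear problem.

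**Origin of the techniques.** Prescribing some coordinates of a trajectory at the initial time and the others at the final time is classical in dynamical systems [Shilnikov, 1967]. Forward–backward fixed points also appear in mean field games [Lasry and Lions, 2007].

Our lower bounds use hidden paths [Hirsch *et al.*, 1989], well-separated codewords [Rubinstein, 2016] and random masking [Arjevani *et al.*, 2023]. Lemma 6 adapts the gadget of [Bernasconi and Castiglioni, 2026], which combines a fixed-point map with a quadratic penalty of varying sign. Using a hard fixed-point problem twice in one construction is also their idea.

## 3 Forward–Backward Descent Ascent Method

Norms are Euclidean, or operator norms for matrices. We write $\mathcal P_Z$ for the projection onto $Z$, $N_Z$ for its normal cone, and $\mathbb B$ for the unit ball of $\mathbb R^p$. Let $\mathcal A$ be a known compact convex set containing $g(\mathcal X)$.

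**Assumption 1.** *(Smoothness) $\nabla f$ is 1-Lipschitz on $\mathcal A\times\mathcal Y$, and $\nabla g$ is 1-Lipschitz on $\mathcal X$.*

**Assumption 2.** *(Bounded moments) The estimates $g(x;\xi)$, $\nabla g(x;\xi)$ and $\nabla f(u,y;\zeta)$ are unbiased, and each has expected squared norm at most 1.*

**Assumption 3.** *(Bounded range) $\mathcal A\subseteq\mathbb B$, and $|f|\le1$ on $\mathcal A\times\mathcal Y$.*

The unit constants are a normalization. If the bounds hold with a constant $C\ge1$, replace $g$ by $g/C$, $f$ by $f(C\,\cdot,\cdot)/C^3$, and $\epsilon$ by $\epsilon/C^3$. Compared with [Gao *et al.*, 2021], we drop strong concavity, require $\mathcal A$ to be convex, and let our constants depend on the ranges of $f$ and $g$. Individual samples need not be smooth. The assumptions imply that $\nabla F$ is 2-Lipschitz.

A feasible pair is **$\epsilon$-stationary** if

$$\mathrm{dist}\big(-\nabla_xF(x,y),N_{\mathcal X}(x)\big)+\mathrm{dist}\big(\nabla_yF(x,y),N_{\mathcal Y}(y)\big)\le\epsilon. \tag{3}$$

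For strongly concave $f$ and unconstrained $x$, this bounds the criterion of [Gao *et al.*, 2021] by $O(\kappa\epsilon)$. In general it is only a first-order condition.

We count two resources. A **sample** is one draw of $\xi$ or $\zeta$. An **evaluation** is one use of a sample at one point.

**Parameters.** Given $\epsilon,\beta\in(0,1/2)$, set

$$\delta=\frac{\epsilon}{420},\quad T=\lceil\delta^{-2}\rceil,\quad K=\Big\lceil\frac{4pT}{\delta^2}\Big\rceil,\quad \ell=pT^2\ln(4K),\quad B'=\Big\lceil\frac{2\ell+\ln(6/\beta)}{\delta^2}\Big\rceil,\quad B=\Big\lceil\frac{B'}T\Big\rceil.$$

Let $\mathrm{clip}_r$ be the projection onto the centered ball of radius $r$. The *clipped mean* of some vectors is the average of their images under $\mathrm{clip}_{1/\delta}$. A step on a closed convex set $Z$ is defined by

$$D_Z(z,G)=\mathcal P_Z(z-G)-z,\qquad S_Z(z,G)=z+\mathrm{clip}_\delta\big(D_Z(z,G)\big)\in Z.$$

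**Messages.** Each player receives messages $w\in W=[-1,1]^p$ and follows the field

$$\Gamma(x,w)=\nabla g(x)^\top\mathcal P_{\mathbb B}(w)\ \text{ on } Z=\mathcal X,\qquad \Gamma(y,w)=-\nabla_yf(\mathcal P_{\mathcal A}(w),y)\ \text{ on } Z=\mathcal Y. \tag{4}$$

In both cases $\Gamma$ is 1-Lipschitz in each argument. One sample gives an unbiased estimate of it with second moment at most 1.

A message sequence is $\mathbf w=(w_0,\dots,w_{T-1})\in W^T$. Let $\mathcal G_t$ be the cubic grid in $W^T$ with mesh $h_t=K^{-t-1}$.

---

**Algorithm 1** Forward–Backward Descent Ascent

1. For each player separately, let $z_0(\cdot)$ be a constant function with value in $Z$. For $t=0,\dots,T-1$:
   - Draw $B$ fresh samples.
   - For every $\mathbf v\in\mathcal G_t$, add $z_t(\mathbf v)$ to the player's *menu*. Let $G_t(\mathbf v)$ be the clipped mean estimate of $\Gamma(z_t(\mathbf v),v_t)$.
   - Extend $G_t$ to $W^T$ by multilinear interpolation, and set $z_{t+1}(\mathbf w)=S_Z(z_t(\mathbf w),G_t(\mathbf w))$.
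2. Draw three fresh batches of size $B'$. For every pair $(x,y)$ from the two menus, compute one clipped mean from each batch:
   - an estimate of $g(x)$, projected onto $\mathcal A$ to give $\hat u$;
   - an estimate $(\hat\lambda,\hat G_y)$ of $\nabla f(\hat u,y)$;
   - an estimate $\hat G_x$ of $\nabla g(x)^\top\mathcal P_{\mathbb B}(\hat\lambda)$.
3. Select the pair minimizing $\hat{\mathcal R}=\|D_{\mathcal X}(x,\hat G_x)\|+\|D_{\mathcal Y}(y,-\hat G_y)\|$. Return $x^+=\mathcal P_{\mathcal X}(x-\hat G_x)$ and $y^+=\mathcal P_{\mathcal Y}(y+\hat G_y)$.

---

**Theorem 1.** *Under Assumptions 1–3, for all $d$ and $q$, Algorithm 1 returns an $\epsilon$-stationary pair with probability at least $1-\beta$. It uses*

$$O\Big(\frac p{\epsilon^6}\log\frac p\epsilon+\frac1{\epsilon^2}\log\frac1\beta\Big)\ \text{ samples}\qquad\text{and}\qquad \exp\Big(O\Big(\frac p{\epsilon^4}\log\frac p\epsilon\Big)\Big)\log\frac1\beta\ \text{ evaluations.}$$

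*The success probability and the evaluation bound also hold if every evaluation uses a fresh sample.*

The polynomial sample bound relies on reuse. Notice also that the menus are built without any interaction: one depends only on the inner oracle, and the other only on the outer oracle.

**Theorem 2.** *There are absolute constants $c,\epsilon_1,p_0>0$ such that the following holds for $\epsilon\le\epsilon_1$. Suppose a randomized algorithm finds an $\epsilon$-stationary pair with probability at least $2/3$ on every problem with inner dimension $p$ that satisfies Assumptions 1–3. Then, in the worst case:*

*(a) if $p\ge p_0$, it draws at least $cp/\epsilon^2$ samples, even when evaluations are free;*

*(b) if $p\ge2$, it makes at least $\exp(cp\,\epsilon^{-1/4})$ evaluations, even when $g$ and $\nabla g$ are evaluated exactly and $f$ is a known quadratic polynomial.*

Thus, at any fixed small accuracy, both the sample complexity and the logarithm of the evaluation complexity lie between $\Omega(p)$ and $O(p\log p)$.

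## 4 Convergence Analysis

Define the residual

$$\mathcal R(x,y)=\|D_{\mathcal X}(x,\nabla_xF)\|+\|D_{\mathcal Y}(y,-\nabla_yF)\|.$$

Since $\mathcal P_Z$ and $I-\mathcal P_Z$ are nonexpansive, $D_Z$ is 1-Lipschitz in each argument. Hence

$$\begin{aligned}\|S_Z(z,G)-S_Z(z',G')\|&\le2\|z-z'\|+\|G-G'\|,\\ |\mathcal R(x,y)-\mathcal R(x',y')|&\le5\big(\|x-x'\|+\|y-y'\|\big).\end{aligned} \tag{5}$$

The first two lemmas are standard in form.

**Lemma 1.** *If $\nabla\phi$ is 2-Lipschitz on $Z$ and $e=G-\nabla\phi(z)$, then*

$$\phi(S_Z(z,G))\le\phi(z)-\delta\|D_Z(z,\nabla\phi(z))\|+2\delta\|e\|+2\delta^2.$$

*Proof.* Put $D=D_Z(z,G)$ and $z^+=S_Z(z,G)$. The projection inequality gives $\langle G,D\rangle\le-\|D\|^2$. Therefore

$$\langle G,z^+-z\rangle\le-\|D\|\min\{\|D\|,\delta\}\le-\delta\|D\|+\delta^2.$$

Because $\|z^+-z\|\le\delta$, smoothness gives $\phi(z^+)\le\phi(z)-\delta\|D\|+\delta\|e\|+2\delta^2$. Finally, $\|D\|\ge\|D_Z(z,\nabla\phi(z))\|-\|e\|$. □

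**Lemma 2.** *Let $\hat m$ be the clipped mean of $n\ge\delta^{-2}$ independent copies of a vector $X$ with $\mathbb E\|X\|^2\le1$. Then*

$$\mathbb E\exp\big(\tfrac{n\delta}2\|\hat m-\mathbb EX\|\big)\le\exp(2n\delta^2).$$

*In particular, $\Pr(\|\hat m-\mathbb EX\|>6\delta)\le e^{-n\delta^2}$.*

*Proof.* The bias is at most $\mathbb E[\|X\|\mathbf 1\{\|X\|>1/\delta\}]\le\delta$. Let $Y=n\|\hat m-\mathbb E\hat m\|$, so that $\mathbb EY\le\sqrt n\le n\delta$.

The variable $Y$ is 1-Lipschitz in each clipped vector. Its Doob martingale differences are therefore bounded by $2/\delta$ and have conditional variance at most 1. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb Ee^{\delta(Y-\mathbb EY)/2}\le e^{n\delta^2/4}$. The bias, the mean and the fluctuation together contribute at most $\frac54n\delta^2$ to the exponent. The tail bound follows from Markov's inequality. □

The consistent message sequence will depend on all the samples. We must therefore control the errors

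$$e_t(\mathbf w)=G_t(\mathbf w)-\Gamma(z_t(\mathbf w),w_t)$$

uniformly in $\mathbf w$. Bounding their sum, rather than each term, saves a factor $T$ in the sample size.

**Lemma 3.** *For each player, the maps $z_t$ are continuous, the menu has at most $e^\ell$ points, and every $z_t(\mathbf w)$ with $t<T$ is within $\delta$ of the menu. With probability at least $1-\beta/6$,*

$$\sum_{t<T}\|e_t(\mathbf w)\|\le8T\delta\qquad\text{for all }\mathbf w\in W^T. \tag{6}$$

*Proof.* Let $L_t$ be the Lipschitz constant of $z_t$ with respect to $\|\cdot\|_\infty$ on $W^T$. The grid values of $G_t$ have norm at most $1/\delta$, so $G_t$ is $2pT/(\delta h_t)$-Lipschitz. By (5),

$$L_{t+1}\le2L_t+\frac{2pT}{\delta h_t}.$$

Since $L_0=0$, induction and the choice of $K$ give $L_th_t\le\delta$. This proves continuity and closeness to the menu. The menu has at most $T(3K^T)^{pT}\le e^\ell$ points.

Now $G_t(\mathbf w)$ is a convex combination of the values of $G_t$ at the corners of a cube of $\mathcal G_t$ containing $\mathbf w$. Also $\sqrt p\,h_t\le\delta$. Hence some corner $\mathbf v^t$ satisfies

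$$\|e_t(\mathbf w)\|\le\|e_t(\mathbf v^t)\|+2\delta. \tag{7}$$

The grids are nested. So the sequence $(\mathbf v^0,\dots,\mathbf v^{T-1})$ is specified by one cube of $\mathcal G_{T-1}$ and a choice of corner for each $t$. There are at most $(2K^T)^{pT}2^{pT^2}\le e^\ell$ such sequences, and this collection is deterministic.

Fix one sequence. The point $z_t(\mathbf v^t)$ depends only on the batches drawn before time $t$. Applying Lemma 2 conditionally at each time gives

$$\mathbb E\exp\Big(\tfrac{B\delta}2\sum_t\|e_t(\mathbf v^t)\|\Big)\le e^{2TB\delta^2}.$$

Thus the sum exceeds $6T\delta$ with probability at most $e^{-TB\delta^2}\le e^{-\ell}\beta/6$. A union bound and (7) prove (6). □

The next lemma is the core of the argument.

**Lemma 4.** *If (6) holds for both players, then some pair from the two menus has $\mathcal R\le48\delta$.*

*Proof.* For $\boldsymbol\lambda\in\mathbb B^T$, let $x_t=z_t(\boldsymbol\lambda)$ be the trajectory of the minimizing player. For $\mathbf u\in\mathcal A^T$, give the maximizing player the reversed messages and read its trajectory backward:

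$$y_t=z_{T-t}(u_{T-1},\dots,u_0).$$

So $x_{t+1}$ is a step from $x_t$ with message $\lambda_t$, while $y_t$ is a step from $y_{t+1}$ with message $u_t$.

With the samples held fixed, the map

$$(\mathbf u,\boldsymbol\lambda)\longmapsto\Big(\big(g(x_t)\big)_{t<T},\ \big(\nabla_uf(u_t,y_{t+1})\big)_{t<T}\Big)$$

is a continuous self-map of $\mathcal A^T\times\mathbb B^T$. By Brouwer's theorem it has a fixed point. There, (4) gives

$$\Gamma(x_t,\lambda_t)=\nabla_xF(x_t,y_{t+1}),\qquad\Gamma(y_{t+1},u_t)=-\nabla_yF(x_t,y_{t+1}).$$

Let $e_t$ and $e'_t$ be the errors in these two steps. Apply Lemma 1 to $F(\cdot,y_{t+1})$ at $x_t$, and to $-F(x_t,\cdot)$ at $y_{t+1}$. When the two inequalities are added, $F(x_t,y_{t+1})$ cancels:

$$F(x_{t+1},y_{t+1})-F(x_t,y_t)\le-\delta\,\mathcal R(x_t,y_{t+1})+2\delta\big(\|e_t\|+\|e'_t\|\big)+4\delta^2. \tag{8}$$

Summing (8), and using $|F|\le1$ and (6), we obtain

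$$\frac1T\sum_{t<T}\mathcal R(x_t,y_{t+1})\le\frac2{\delta T}+36\delta\le38\delta.$$

Choose $t$ with residual at most $38\delta$. Moving $x_t$ and $y_{t+1}$ to the menus adds at most $10\delta$, by (5). □

*Proof of Theorem 1.* Condition on the menus. Apply Lemma 2 to each of the three validation batches, conditionally on the earlier ones. All clipped means in Step 2 then have error at most $6\delta$, except with probability $3e^{2\ell}e^{-B'\delta^2}\le\beta/2$. On this event, every pair satisfies

$$\|\hat G_y-\nabla_yF\|\le12\delta,\qquad\|\hat G_x-\nabla_xF\|\le18\delta.$$

Together with Lemmas 3 and 4, this shows that the selected pair has $\hat{\mathcal R}\le78\delta$, with overall probability at least $1-\beta$.

We have $x-x^+-\hat G_x\in N_{\mathcal X}(x^+)$ and $y-y^++\hat G_y\in N_{\mathcal Y}(y^+)$. Each partial gradient changes by at most $2\hat{\mathcal R}$ between $(x,y)$ and $(x^+,y^+)$. The left side of (3) at the output is therefore at most

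$$5\hat{\mathcal R}+30\delta\le420\delta=\epsilon.$$

The method draws $2TB+3B'$ samples and makes at most $2Be^\ell+3B'e^{2\ell}$ evaluations. The union bounds do not use the joint law of estimates at different points within a batch. The proof therefore also applies when every evaluation uses a fresh sample. □

## 5 Lower Bounds

All constants in this section are absolute. By rescaling, it suffices to verify Assumptions 1–3 with absolute constants.

### 5.1 Cancelling critical points in pairs

Let $k$ be large, $N=\lfloor e^{k/16}\rfloor$ and $\rho=1/100$. Fix unit vectors $a_1,\dots,a_N\in\mathbb R^k$ with $|\langle a_i,a_j\rangle|\le1/2$ for $i\ne j$. They exist by Hoeffding's inequality for random sign vectors.

Fix a smooth function $\psi_0(t)\le t^2/2$ with the following properties:

- it equals $t^2/2$ outside $[1/2,3]$;
- its only critical points are $0$, $1$ and $2$;
- $\psi_0'(t)=1-t$ for $|t-1|\le\rho$, and $\psi_0'(t)=t-2$ for $|t-2|\le\rho$.

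Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,2\rho]$ and to 0 beyond $3\rho$. With $t_i=\langle v,a_i\rangle$, put

$$\psi(v)=\tfrac12\|v\|^2-\sum_i\big(\tfrac12t_i^2-\psi_0(t_i)\big)\chi(\|v-t_ia_i\|),\qquad V(v^1,v^2)=\psi(v^1)+\psi(v^2).$$

The summands have disjoint supports. On the $i$-th support, the component of $\nabla\psi$ orthogonal to $a_i$ has norm at least $\|v-t_ia_i\|$. Within $2\rho$ of the line $\mathbb Ra_i$, we have $\psi=\psi_0(t_i)+\frac12\|v-t_ia_i\|^2$.

Call a point of $\mathbb R^{2k}$ a *cell* if both of its factors belong to $\{0,a_i,2a_i:i\le N\}$. The facts above show that $\|\nabla V\|$ is at least a positive constant outside the $\rho/2$-balls around the cells.

A *domino* is a pair of cells that agree in one factor and, in the other, take the values $\{0,a_i\}$ or $\{2a_i,a_i\}$. Write it as $e=\{c_e,c_e+n_e\}$, where $c_e+n_e$ has the value $a_i$ in the moving factor. Use the coordinates

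$$t_e(v)=\langle v-c_e,n_e\rangle,\qquad v_\perp=v-c_e-t_e(v)n_e.$$

The *tube* of $e$ is the set $\{-\rho\le t_e\le1+\rho,\ \|v_\perp\|\le\rho\}$. Disjoint dominoes span segments at distance at least $\sqrt3/2$, so their tubes are disjoint.

Let $\alpha_e(v)\in[0,1]$ be a fixed smooth function of $\|v_\perp\|$, equal to 1 on $[0,\rho/2]$ and to 0 beyond $\rho$. Let $\Theta$ be smooth and nondecreasing, equal to 0 below $-\rho$ and to 1 above $1+\rho$, with $\Theta'\ge1/2$ on $[-\rho/2,1+\rho/2]$.

Suppose that $\mathcal M$ is a set of disjoint dominoes covering every cell but one, the *free cell*.

**Lemma 5.** *There are constants $c_0,\gamma_0,\nu_0>0$ with the following properties.*

*(i) If $v$ lies in no tube of $\mathcal M$ and is farther than $\rho/2$ from the free cell, then $\|\nabla V(v)\|\ge c_0$.*

*(ii) Let $v$ lie in the tube of $e$, and let $|\gamma|\le\gamma_0$. Let $\nu\in\mathbb R$, with $\nu\ge\nu_0$ if $\|v_\perp\|\le\rho/2$. Then*

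$$\|\nabla V(v)-\nu\,\Theta'(t_e)\,n_e+\gamma\nabla\alpha_e(v)\|\ge c_0.$$

*Proof.* The $\rho/2$-ball around a covered cell lies in its tube. This gives (i).

In a tube, $V$ is a function of $t_e$ plus a quadratic form in $v_\perp$ whose Hessian has eigenvalues $\pm1$. So its transverse gradient has norm $\|v_\perp\|$. If $\|v_\perp\|>\rho/2$, the transverse component of the vector in (ii) has norm at least $\rho/4$ when $\gamma_0$ is small.

Otherwise, consider the component along $n_e$. The derivative of $V$ in this direction is bounded, and it is at most $-\rho/2$ when $t_e\notin[-\rho/2,1+\rho/2]$. For large $\nu_0$, subtracting $\nu\Theta'$ makes it at most $-\rho/2$ throughout. □

In particular, the map

$$b(w)=w-\nabla V(w)+\nu_0\sum_{e\in\mathcal M}\alpha_e(w)\,\Theta'(t_e(w))\,n_e \tag{9}$$

satisfies $\|b(w)-w\|\ge c_0$ unless $w$ is within $\rho/2$ of the free cell. The map $b$ and its first two derivatives are bounded by a constant $C_b\ge1$.

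### 5.2 A saddle function with a hidden solution

For $w,s\in\mathbb R^{2k}$, put

$$z=s-w,\qquad\omega(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad Q=\tfrac12\|w\|^2-\tfrac12\|s\|^2.$$

Let $\sigma$ be smooth and $2\pi$-periodic with $|\sigma'|\le3$, equal to 1 for $|\theta|\le1/2$ and to 0 for $1\le|\theta|\le\pi$. Define

$$P(\theta,w,s)=\sigma(\theta)\langle b(w),\omega(z)\rangle+R\sin\theta\,\|\omega(z)\|^2+\mu(\theta).$$

**Lemma 6.** *There are constants $R,\epsilon_0,\bar\Sigma>0$ and a smooth $2\pi$-periodic function $\mu$ with $\mu(\pi)=0$, all independent of $\mathcal M$, with the following property. If $\|\nabla_{(w,s)}(Q+P)\|\le\epsilon_0$ and $w$ is farther than $\rho/2$ from the free cell, then $\partial_\theta P\ge\bar\Sigma$.*

*Proof.* Take $R\ge2$ and $\epsilon_0=\min\{1/R,c_0/2\}$. Write

$$\Sigma=\partial_\theta P-\mu'=R\cos\theta\,\|\omega\|^2+\sigma'\langle b,\omega\rangle.$$

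For $|\theta|\le1$, we have $\Sigma\ge\frac R2\|\omega\|^2-3C_b\|\omega\|\ge-5C_b^2/R$.

For $1\le|\theta|\le\pi$, the function $P$ depends on $(w,s)$ only through $z$. The two partial gradients of $Q+P$ then add up to $-z$. Hence $\|z\|^2\le2\epsilon_0^2$, and again $\Sigma\ge-5C_b^2/R$.

For $|\theta|\le1/R$, the gradient in $s$ is $-s+\omega'(z)(b+2R\sin\theta\,\omega)$. Since $\|I-\omega'(z)\|\le\frac32\|z\|^2$,

$$c_0\le\|w-b(w)\|\le\epsilon_0+3\|z\|+\tfrac32C_b\|z\|^2.$$

So $\|\omega\|^2\ge c_1$ for a constant $c_1>0$ independent of $R$, and $\Sigma\ge c_1R/2$ on this interval.

Let $\varsigma$ be a smooth bump with values in $[0,1]$, support in $[-1,1]$ and integral 1. On $[-\pi,\pi]$ we have shown

$$\Sigma\ge\Sigma_0(\theta):=-\frac{5C_b^2}R+\frac{c_1R}2\,\varsigma(R\theta).$$

The integral of $\Sigma_0$ is $c_1/2-10\pi C_b^2/R$, which is positive for large $R$. Let $\bar\Sigma$ be the mean of $\Sigma_0$, and choose $\mu$ with $\mu'=\bar\Sigma-\Sigma_0$. □

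Choose a constant $\Lambda\ge\max\{1,\sup|P|/\gamma_0\}$ and an integer $K_0$ with $2\pi K_0\bar\Sigma\ge\Lambda\nu_0$. For $x=(v,w)$, define

$$H(x,s)=\Lambda V(v)+Q(w,s)+\sum_{e\in\mathcal M}\alpha_e(v)\,P\big(\pi-2\pi K_0\Theta(t_e(v)),\,w,\,s\big). \tag{10}$$

Each summand vanishes outside its tube, because $P(\pi,\cdot,\cdot)=0$. Hence $H$ differs from $\frac\Lambda2\|v\|^2+Q$ by a function that is bounded by a constant $C$, together with its first two derivatives.

Call $x$ *revealing* if $v$ or $w$ is within $\rho/2$ of the free cell.

**Lemma 7.** *If $\|\nabla H(x,s)\|\le\epsilon_0$, then $x$ is revealing.*

*Proof.* Suppose not. By Lemma 5(i), $v$ lies in the tube of some $e\in\mathcal M$. Then $\nabla_vH/\Lambda$ has the form in Lemma 5(ii), with $\gamma=P/\Lambda$ and $\nu=2\pi K_0\alpha_e\,\partial_\theta P/\Lambda$. If $\|v_\perp\|\le\rho/2$, then $\alpha_e=1$, and Lemma 6 gives $\nu\ge\nu_0$. In every case $\|\nabla_vH\|\ge c_0>\epsilon_0$, a contradiction. □

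On the sphere $\|x\|=C+1$, the outward derivative of $H$ in $x$ is at least 1. On the sphere $\|s\|=C+1$, the outward derivative in $s$ is at most $-1$. Constraining either variable to the corresponding ball therefore creates no $\epsilon_0$-stationary point on its boundary.

### 5.3 The sample lower bound

Let $\mathcal M_0$ consist of the following dominoes:

- $\{(c,a_j),(c,2a_j)\}$ for $c\in\{a_i,2a_i\}$ and $i\ne j$;
- $\{(2a_i,0),(2a_i,a_i)\}$, $\{(2a_i,2a_i),(a_i,2a_i)\}$ and $\{(a_i,a_i),(0,a_i)\}$ for every $i$;
- $\{(0,0),(a_1,0)\}$.

They are disjoint. They leave uncovered exactly the cells $(a_i,0)$ with $i\ge2$ and all the cells $(0,2a_j)$.

For $i\ne j$, the *link* $(i,j)$ removes $\{(a_i,a_j),(a_i,2a_j)\}$ and inserts $\{(a_i,0),(a_i,a_j)\}$ and $\{(a_i,2a_j),(0,2a_j)\}$. Draw a uniformly random ordering $1=i_1,i_2,\dots,i_N$ of the indices, and obtain $\mathcal M$ by applying all links $(i_{l+1},i_l)$. The free cell is $(0,2a_{i_N})$.

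A sum over $\mathcal M$ equals the sum over $\mathcal M_0$ plus one correction for each link. To form a *masked copy* $\tilde H$, multiply each correction in (9), and each correction in (10), by its own independent uniform weight in $\{0,2\}$.

The result is affine in each of the two families of weights, so $\mathbb E\tilde H=H$. A point of $\mathbb R^{2k}$ lies in at most two tubes of $\mathcal M_0\cup\mathcal M$. Hence $\nabla\tilde H$ is bounded by a constant on the product of the two balls.

**Lemma 8.** *Let $M=\lfloor\frac14\log_2N\rfloor$, with $N$ large.*

*(i) An algorithm that sees $M$ masked copies in full outputs a revealing point with probability at most $1/5$.*

*(ii) An algorithm that outputs a revealing point with probability at least $2/3$ from exact queries to $(H,\nabla H)$ needs $\Omega(\sqrt N)$ queries.*

*Proof.* (i) Call a link *missed* if all $2M$ of its weights are zero. The number $X$ of missed links is binomial with parameters $N-1$ and $4^{-M}\ge N^{-1/2}$.

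Give the algorithm all the other links and their weights, which determine its data. These links split the ordering into $X+1$ segments. Every arrangement of the segments that starts with the segment containing 1 has the same likelihood. So, when $X\ge1$, the last segment is uniform among $X$ possibilities. An output is revealing for at most two of them. The success probability is thus at most $\Pr(X<20)+1/10\le1/5$.

(ii) Simulate the algorithm from $M$ masked copies, answering its queries with the function built from the links that are not missed. Each true answer involves at most four links. The run on the true $H$ is independent of the weights. A run with $m$ queries is therefore simulated exactly, except with probability at most $4m\cdot4^{-M}\le16m/\sqrt N$. Now apply (i). □

*Proof of Theorem 2(a).* Take $k=\lfloor p/4\rfloor$, and let $\mathcal X$ and $\mathcal Y$ be the two balls. Let $g$ be the noiseless inclusion of $\mathcal X$ into $\mathbb R^p$. With $\eta=\epsilon/\epsilon_0\le1$, let an outer sample be $\tilde H/\eta$ with probability $\eta^2$, and zero otherwise.

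Then $f=\eta H$, the second moments are bounded by constants, and every $\epsilon$-stationary pair is revealing. Among at most $M/(10\eta^2)$ samples, more than $M$ are nonzero with probability at most $1/10$. By Lemma 8(i), so few samples give success probability at most $3/10$. Since $M=\Omega(p)$, the claim follows. □

### 5.4 The evaluation lower bound

We now pass a much larger instance through a bottleneck of dimension $p$. Let $n$ be even, and take $k=\lfloor n(p-1)/4\rfloor$. Write $H=E-\frac12\|s\|^2$, so that $\|\nabla_sE\|\le C$. Pad $s$ to dimension $n(p-1)/2$ with coordinates that $E$ ignores.

Let $A$ be the adjacency matrix of the path on $n$ vertices, tensored with $I_{p-1}$. The eigenvalues of the path are $2\cos(j\pi/(n+1))$ for $1\le j\le n$, and half of them lie in $[1/n,2]$. Let the rows of $\Pi$ be orthonormal eigenvectors of $A$ with positive eigenvalues, each multiplied by the square root of its eigenvalue. Then

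$$\Pi A^{-1}\Pi^\top=I,\qquad\|\Pi\|\le\sqrt2,\qquad\|\Pi A^{-1}\|\le\sqrt n. \tag{11}$$

Put $S=60Cn$ and $r_i=3(n-i)$. The minimizing player controls $x$ with $\|Sx\|\le C+1$, and blocks $\tau_0,\dots,\tau_{n-1}\in\mathbb R^{p-1}$ with $\|\tau_i\|\le r_i$. The maximizing player controls $y_1,\dots,y_n\in\mathbb R^{p-1}$ with $\|y_i\|\le r_i+2$. With the conventions $y_0=\tau_0$ and $\tau_n=y_{n+1}=0$, define

$$F=\underbrace{S^{-2}E(Sx,S\Pi\tau)-\sum_{i=0}^{n-2}\langle\tau_i,\tau_{i+1}\rangle}_{g_0(x,\tau)}+\sum_{i=0}^{n-1}\langle y_i,y_{i+1}\rangle. \tag{12}$$

This has the form (1), with $g=(g_0,\tau_0)\in\mathbb R^p$ and a known quadratic $f$.

**Lemma 9.** *Let $\epsilon'=c'n^{-5/2}$ for a small enough constant $c'$. At every $\epsilon'$-stationary pair of (12), the point $Sx$ is revealing.*

*Proof.* Let $e=S^{-1}\Pi^\top\nabla_sE$, with blocks $e_i$. Both $\|e\|$ and $\epsilon'$ are at most $1/(40n)$. Put $\Delta_i=y_i-\tau_i$, and set $\Delta_{-1}=0$ and $\nabla_{y_0}F=0$. Then

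$$\nabla_{y_i}F=y_{i-1}+y_{i+1}\quad(i\ge1),\qquad\nabla_{\tau_i}F=e_i+\Delta_{i-1}+\Delta_{i+1}-\nabla_{y_i}F.$$

We show by induction that $\|\Delta_i\|\le i/(10n)$ and that all blocks are interior. The bound holds for $i=0$. Assume it up to some index $i<n$.

If $i\ge1$, the bound makes $y_i$ interior. So in every case $\|\nabla_{y_i}F\|\le\epsilon'$. Stationarity in $\tau_i$ then gives a multiplier $\nu\ge0$, which vanishes unless $\|\tau_i\|=r_i$, such that

$$\|\Delta_{i+1}+\nu\tau_i\|\le\frac{i+1}{10n}\le\frac1{10}. \tag{13}$$

Suppose $\|\tau_i\|=r_i$. Since $\|y_{i+2}\|\le r_i-3$,

$$\langle\nabla_{y_{i+1}}F,\tau_i\rangle=\langle\tau_i+\Delta_i+y_{i+2},\tau_i\rangle\ge2r_i.$$

Stationarity in $y_{i+1}$ now forces $\|y_{i+1}\|=r_{i+1}+2$ and $\langle y_{i+1},\tau_i\rangle>0$. By (13),

$$\|\tau_{i+1}\|\ge\|y_{i+1}+\nu\tau_i\|-\tfrac1{10}>r_{i+1},$$

which is impossible. Thus $\tau_i$ is interior and $\nu=0$, so (13) advances the induction. At index $n$, the bound shows that $y_n$ is interior too.

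It follows that $\nabla_\tau F$ and $\nabla_yF$ have norm at most $\epsilon'$. The vector $y_1$ is the alternating sum of $\nabla_{y_2}F,\nabla_{y_4}F,\dots,\nabla_{y_n}F$, so $\|y_1\|\le n\epsilon'/2$. Since $\nabla_\tau F=e-A\tau+(y_1,0,\dots,0)$, we get $\|A\tau-e\|\le n\epsilon'$.

Multiply by $S\Pi A^{-1}$ and use (11). At $s=S\Pi\tau$, this gives

$$\|\nabla_sH\|=\|s-\nabla_sE\|\le Sn^{3/2}\epsilon'.$$

The stationarity error of $H$ in its first argument is at most $S\epsilon'$. For small $c'$, the point $Sx$ is therefore interior and $\|\nabla H(Sx,s)\|\le\epsilon_0$. Lemma 7 completes the proof. □

*Proof of Theorem 2(b).* The domain of (12) has radius $O(n^{3/2})$. Both $g_0$ and the last sum in (12) have values $O(n^3)$, gradients $O(n^{3/2})$ and Hessians $O(1)$. Shrink all variables by the factor $n^{3/2}$, and divide $F$ and $g_0$ by $n^3$. Assumptions 1–3 then hold with absolute constants, and the accuracy in Lemma 9 becomes $c'n^{-4}$.

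We may thus take $n=\Theta(\epsilon^{-1/4})$, which gives $k=\Theta(p\epsilon^{-1/4})$. One query to $(H,\nabla H)$ answers one query to $(g,\nabla g)$. By Lemma 8(ii), the number of evaluations is $\Omega(\sqrt N)=\exp(\Omega(p\epsilon^{-1/4}))$. □

## 6 Conclusions

For smooth, bounded compositional minimax problems with bounded oracle moments, the inner dimension controls the cost of first-order stationarity without any convexity or concavity. A number of reusable samples that is nearly linear in $p$ and polynomial in $1/\epsilon$ suffices. The number of evaluations is also independent of the dimensions of both players, although it must be exponential in a power of $1/\epsilon$ once $p\ge2$.

Algorithm 1 establishes these bounds and is not intended for practical use. The exact powers of $\epsilon$ remain open. Up to logarithms, the power of $1/\epsilon$ lies between 2 and 6 for samples, and between $1/4$ and 4 for the logarithm of the number of evaluations.

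## References

[Arjevani *et al.*, 2023] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[Bernasconi and Castiglioni, 2026] M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

[Bernasconi *et al.*, 2026] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[Daskalakis *et al.*, 2021] C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. In *STOC*, 2021. (The coupled-constraints hardness result cited in Section 2.)

[Deng *et al.*, 2024] Y. Deng, F. Qiao, and M. Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505, 2024.

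[Diakonikolas *et al.*, 2021] J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In *AISTATS*, 2021.

[Gao *et al.*, 2021] H. Gao, X. Wang, L. Luo, and X. Shi. On the convergence of stochastic compositional gradient descent ascent method. In *IJCAI*, 2021.

[Hirsch *et al.*, 1989] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

[Kannan and Theobald, 2010] R. Kannan and T. Theobald. Games of fixed rank: a hierarchy of bimatrix games. *Economic Theory*, 2010.

[Lasry and Lions, 2007] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2007.

[Liu *et al.*, 2023] J. Liu, X. Pan, J. Duan, H. Li, Y. Li, and Z. Qu. Faster stochastic variance reduction methods for compositional minimax optimization. arXiv:2308.09604, 2023.

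[Mangoubi and Vishnoi, 2021] O. Mangoubi and N. K. Vishnoi. Greedy adversarial equilibrium: an efficient alternative to nonconvex-nonconcave min-max optimization. In *STOC*, 2021.

[Ostrovskii *et al.*, 2021] D. M. Ostrovskii, B. Barazandeh, and M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv preprint, 2021.

[Rubinstein, 2016] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

[Shilnikov, 1967] L. P. Shilnikov. On a Poincaré–Birkhoff problem. *Mathematics of the USSR-Sbornik*, 1967.
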